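\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[margin=30mm]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CP}{\mathcal{CP}}
\newcommand{\COP}{\mathcal{COP}}
\newcommand{\DNN}{\mathcal{DNN}}
\newcommand{\SPN}{\mathcal{SPN}}
\newcommand{\DD}{\mathcal{DD}}
\newcommand{\SDD}{\mathcal{SDD}}
\newcommand{\lpoly}{\ell_{\rm poly}}

\title{On chains of faces of the completely positive and\\
copositive cones: a single proof by projections}
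\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Nishijima proved that the completely positive cone, the copositive cone, and
many of their approximations of order $n\ge2$ have a longest chain of faces of
length $\frac{n(n+1)}2+1$ and distance to polyhedrality $\frac{n(n+1)}2-2$.
We give one short proof for all of these cones. Under a self-dual condition,
three successive coordinate projections have nonnegative orthants as their
images, which produces the chain. The image under a fourth projection is not
closed, which rules out polyhedrality. The result on the longest chain is
obtained for a larger class of cones than before.
\end{abstract}

\section{Introduction}\label{sec:intro}
Many hard quadratic and combinatorial problems become linear problems over the
completely positive cone or the copositive cone. The difficulty then lies in
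the cone, and one commonly replaces the former with the doubly nonnegative
cone and the latter with the SPN cone; see \cite{DR2021}.

Two measures of the facial complexity of a closed convex cone $\K$ are the
length $\ell_\K$ of its longest chain of faces and its distance $\lpoly(\K)$
to polyhedrality. Ito and Louren\c{c}o~\cite{IL2017} used the first to bound
the Carath\'eodory number. Louren\c{c}o, Muramatsu, and
Tsuchiya~\cite{LMT2018} introduced the second to bound the number of facial
reduction steps, and they computed $\ell_\K$ for the doubly nonnegative cone.

Nishijima~\cite{Nishijima2024} established the following for closed convex
cones $\K$ of symmetric matrices of order $n$.
\begin{enumerate}[(A)]
\item If $\K$ lies between the nonnegative diagonally dominant cone and the
nonnegative cone, or between the latter and the dual of the nonnegative scaled
diagonally dominant cone, then $\ell_\K=\frac{n(n+1)}2+1$.
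\item If $\K$ lies between the completely positive and doubly nonnegative
cones, or between the SPN and copositive cones, then in addition
$\lpoly(\K)=\frac{n(n+1)}2-2$ for $n\ge2$.
\end{enumerate}
Nishijima and Louren\c{c}o~\cite{NL2025} later computed both quantities for
the analogous cones over a second-order cone. We know of no proof of (A) and
(B) other than the original one. That proof treats the completely positive
side and the copositive side separately. Each side has its own row-by-row
ordering of the matrix elements and its own arguments that the resulting sets
are faces, are distinct, and are not polyhedral. These arguments draw on a
formula for the dual of the nonnegative scaled diagonally dominant cone, on the
exactness of the two approximations in order two, and on the extreme rays in
order two.

We prove (A) and (B) in Corollaries~\ref{cor:length} and~\ref{cor:poly}, for
both sides at once and with none of these three inputs. All the cones in
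question satisfy one self-dual condition, \eqref{eq:C} below. It sorts the
matrix elements into three groups, each of which can be removed as a whole by
projecting onto an orthant, so no ordering within a group is needed. Nor do we
have to identify any face with a known cone, since a single nonclosed
projection shows that every face of the relevant chain is nonpolyhedral. As a
by-product, the word ``scaled'' can be deleted from (A).

Several ingredients are borrowed. Chains defined by zero patterns come from
\cite[Proposition~21]{LMT2018}. The ideas of passing through a $2\times2$
block and of separating faces by the matrices $\bm E_{ij}$ below are taken from
\cite{Nishijima2024}. The nonnegativity of a row of a copositive matrix whose
diagonal element vanishes is classical and is also used there. Our nonclosed
projection adapts the standard example of a nonclosed linear image of the
semidefinite cone; see \cite{Pataki2007} for this phenomenon.

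Section~\ref{sec:pre} fixes the notation and proves two general lemmas.
Sections~\ref{sec:chain} and~\ref{sec:poly} determine $\ell_\K$ and
$\lpoly(\K)$, respectively, and Section~\ref{sec:conclusion} gives a summary.

\section{Preliminaries}\label{sec:pre}
The space $\Sym^n$ of real symmetric matrices of order $n\ge1$ has dimension
$T_n:=\frac{n(n+1)}2$ and inner product
$\langle\bm A,\bm B\rangle:=\sum_{i,j}A_{ij}B_{ij}$. The dual $\K^*$ of a cone
$\K\subseteq\Sym^n$ consists of the matrices having a nonnegative inner product
with every member of $\K$. We write $\Sym^n_+$ and $\N^n$ for the cones of
positive semidefinite and of elementwise nonnegative matrices, and we put
$\DNN^n:=\Sym^n_+\cap\N^n$ and $\SPN^n:=\Sym^n_+ +\N^n$. The completely
positive cone $\CP^n$ is the convex cone generated by the matrices
$\bm x\bm x^\top$ with $\bm x\in\R^n_+$. The copositive cone $\COP^n$ consists
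of the $\bm A\in\Sym^n$ with $\bm x^\top\bm A\bm x\ge0$ for all
$\bm x\in\R^n_+$. Finally,
\begin{align*}
\DD^n_+&:=\{\bm A\in\N^n\mid A_{ii}\ge\textstyle\sum_{j\ne i}A_{ij}
 \text{ for all }i\},\\
\SDD^n_+&:=\{\bm D\bm A\bm D\mid \bm A\in\DD^n_+,\
 \bm D\text{ diagonal and positive definite}\}.
\end{align*}
With $\bm e_1,\dots,\bm e_n$ the unit vectors, let
\[
\bm E_{ij}:=(\bm e_i+\bm e_j)(\bm e_i+\bm e_j)^\top,\qquad
\bm U_{ij}:=\bm e_i\bm e_j^\top+\bm e_j\bm e_i^\top .
\]

Let $\K\subseteq\Sym^n$ be a closed convex cone. For $0\le m\le n$, we set
\[
\K_m:=\{\bm A\in\K\mid A_{ij}=0\text{ whenever }\max\{i,j\}>m\},
\]
so that $\K_0=\{\bm O\}$. A \emph{face} of $\K$ is a nonempty convex cone
$\F\subseteq\K$ that contains both of $\bm A,\bm B\in\K$ whenever it contains
their sum. By this definition, a face of a face of $\K$ is a face of $\K$. The
\emph{length} of a chain of strictly nested faces is its number of members, and
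$\ell_\K$ is the largest such length. The \emph{distance to polyhedrality}
$\lpoly(\K)$ is the largest number of nonpolyhedral members of a chain whose
smallest member, and no other, is polyhedral.

The first lemma is the usual dimension count (cf.\ \cite[Lemmas~2.3
and~2.4]{Nishijima2024}).

\begin{lemma}\label{lem:upper}
Every closed convex cone $\K\subseteq\Sym^n$ satisfies $\ell_\K\le T_n+1$ and
$\lpoly(\K)\le\max\{T_n-2,0\}$.
\end{lemma}

\begin{proof}
A face $\F$ equals $\K\cap\operatorname{span}\F$: if $\bm A=\bm B-\bm C\in\K$
with $\bm B,\bm C\in\F$, then $\bm A+\bm C\in\F$, so $\bm A\in\F$. Thus faces
are closed, and the members of a chain have distinct dimensions in
$\{0,\dots,T_n\}$. Closed convex cones in a plane are polyhedral, so the
nonpolyhedral members have dimension at least $3$.
\end{proof}

The second lemma pulls back a chain of faces from an orthant.

\begin{lemma}\label{lem:orthant}
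Let $\F\subseteq\Sym^n$ be a closed convex cone, and let
$\pi\colon\Sym^n\to\R^d$ be a linear map with $\pi(\F)=\R^d_+$, where $d\ge0$.
Then $\F$ has a chain of $d+1$ faces from $\F$ down to $\F\cap\ker\pi$.
\end{lemma}

\begin{proof}
For $k=0,\dots,d$, let $\G_k$ be the set of $\bm A\in\F$ for which the first
$k$ coordinates of $\pi(\bm A)$ vanish. It is a face because these coordinates
are nonnegative on $\F$. For $k\ge1$, a preimage in $\F$ of the $k$th unit
vector lies in $\G_{k-1}\setminus\G_k$.
\end{proof}

\section{The longest chain of faces}\label{sec:chain}
We work with the condition
\begin{equation}\label{eq:C}
\bm E_{ij}\in\K\cap\K^*\quad\text{and}\quad\bm U_{ij}\in\K\cup\K^*
\qquad\text{for all }1\le i\le j\le n.
\end{equation}
Since $\bm E_{ij}$ and $\bm U_{ij}$ are nonnegative, it holds if
$\K\subseteq\N^n$ and every $\bm E_{ij}$ is in $\K$, and also if
$\N^n\subseteq\K$ and every $\bm E_{ij}$ is in $\K^*$. The matrices
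$\bm E_{ij}$ belong to each of $\DD^n_+$, $\SDD^n_+$, and $\CP^n$, so
\eqref{eq:C} covers every cone in (A) and (B), as well as those between $\N^n$
and $(\DD^n_+)^*$.

\begin{proposition}\label{prop:chain}
Let $\K\subseteq\Sym^n$ be a closed convex cone satisfying \eqref{eq:C}, and
let $0\le m\le n$. If $m=0$ or $\K\subseteq\COP^n$, then $\K$ has a chain of
$T_n-T_m+1$ faces from $\K$ down to $\K_m$.
\end{proposition}

\begin{proof}
Consider the $T_n-T_m$ positions $(i,j)$ with $i\le j$ and $j>m$. Let $\I_2$
consist of the diagonal ones. By \eqref{eq:C}, we can split the others into a
set $\I_1$ on which $\bm U_{ij}\in\K^*$ and a set $\I_3$ on which
$\bm U_{ij}\in\K$. For $r=1,2,3$, define
\[
\pi_r(\bm A):=(A_{ij})_{(i,j)\in\I_r},\qquad
\F_{r+1}:=\F_r\cap\ker\pi_r,
\]
starting from $\F_1:=\K$. Then $\F_4=\K_m$. We claim that $\pi_r(\F_r)$ is the
whole nonnegative orthant, that is, $\pi_r$ is nonnegative on $\F_r$ and
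attains every unit vector there.
\begin{enumerate}[(1)]
\item Let $(i,j)\in\I_1$. We have $A_{ij}\ge0$ on $\F_1$ as
$\bm U_{ij}\in\K^*$. The unit vector is attained at $\bm E_{ij}\in\F_1$.
\item Let $(j,j)\in\I_2$. We have $A_{jj}\ge0$ on $\F_2$ as
$\bm E_{jj}\in\K^*$. The unit vector is attained at
$\frac14\bm E_{jj}=\bm e_j\bm e_j^\top\in\F_2$.
\item Let $(i,j)\in\I_3$. Every $\bm A\in\F_3$ has $A_{jj}=0$. If $m=0$, then
also $A_{ii}=0$, and $2A_{ij}=\langle\bm A,\bm E_{ij}\rangle\ge0$. If
$\K\subseteq\COP^n$, then
\[
A_{ii}+2tA_{ij}=(\bm e_i+t\bm e_j)^\top\bm A(\bm e_i+t\bm e_j)\ge0
\quad\text{for all }t>0,
\]
and again $A_{ij}\ge0$. The unit vector is attained at $\bm U_{ij}\in\F_3$.
\end{enumerate}
Lemma~\ref{lem:orthant} now leads from $\F_r$ down to $\F_{r+1}$ in $|\I_r|$
steps. Joining the three chains gives $T_n-T_m$ steps in total.
\end{proof}

\begin{corollary}\label{cor:length}
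Every closed convex cone $\K\subseteq\Sym^n$ satisfying \eqref{eq:C} has
$\ell_\K=T_n+1$. This applies when $\DD^n_+\subseteq\K\subseteq\N^n$ or
$\N^n\subseteq\K\subseteq(\DD^n_+)^*$, and in particular when
$\N^n\subseteq\K\subseteq(\SDD^n_+)^*$.
\end{corollary}

\begin{proof}
Take $m=0$ in Proposition~\ref{prop:chain} and use Lemma~\ref{lem:upper}.
\end{proof}

\begin{remark}
For $\K=\DNN^n$ and $m=0$, the set $\I_3$ is empty and we recover the chain of
\cite[Proposition~21]{LMT2018}. For $\K=(\DD^n_+)^*$, the sets used in
\cite{Nishijima2024} need not be faces, as Remark~4.2 of that paper points out.
Corollary~\ref{cor:length} shows that the formula for $\ell_\K$ nevertheless
remains true.
\end{remark}

\section{The distance to polyhedrality}\label{sec:poly}
Throughout this section, $\K$ is a closed convex cone with
\begin{equation}\label{eq:sandwich}
\CP^n\subseteq\K\subseteq\DNN^n\qquad\text{or}\qquad
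\SPN^n\subseteq\K\subseteq\COP^n.
\end{equation}
In either case, $\K$ satisfies \eqref{eq:C} and is contained in $\COP^n$.

\begin{lemma}\label{lem:nonpoly}
If $n\ge2$, then no face $\F$ of $\K$ containing $\K_2$ is polyhedral.
\end{lemma}

\begin{proof}
Put $\sigma:=1$ in the first case of \eqref{eq:sandwich} and $\sigma:=-1$ in
the second, and let $\pi(\bm A):=(A_{12},A_{22})$. For every $t>0$, the matrix
\[
t^{-1}(\bm e_1+\sigma t\bm e_2)(\bm e_1+\sigma t\bm e_2)^\top\in\K_2
\]
is mapped to $(\sigma,t)$. However, no $\bm A\in\K$ is mapped to $(\sigma,0)$.
Indeed, the vector $\bm x=\bm e_1-\sigma s\bm e_2$ would give
$\bm x^\top\bm A\bm x=A_{11}-2s<0$ for large $s$, contradicting positive
semidefiniteness if $\sigma=1$ and copositivity if $\sigma=-1$. Hence
$\pi(\F)$ is not closed, whereas a linear image of a polyhedral cone is
polyhedral and therefore closed \cite[Theorem~19.3]{Rockafellar1970}.
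\end{proof}

\begin{corollary}\label{cor:poly}
Every closed convex cone $\K$ satisfying \eqref{eq:sandwich} has
$\ell_\K=T_n+1$. Moreover, $\lpoly(\K)=0$ if $n=1$, and $\lpoly(\K)=T_n-2$ if
$n\ge2$.
\end{corollary}

\begin{proof}
In view of Corollary~\ref{cor:length} and Lemma~\ref{lem:upper}, it remains to
show $\lpoly(\K)\ge T_n-2$ for $n\ge2$. Proposition~\ref{prop:chain} with $m=2$
gives a chain of $T_n-2$ faces containing $\K_2$, and none of them is
polyhedral by Lemma~\ref{lem:nonpoly}. Append the polyhedral cone
$\K_0=\{\bm O\}$, which is a face by the case $m=0$.
\end{proof}

\begin{remark}
One chain attains both values. Indeed, $\K_2$, viewed in $\Sym^2$, inherits
\eqref{eq:C}. Applying Proposition~\ref{prop:chain} to it with $m=0$ extends
the above $T_n-2$ nonpolyhedral faces to a chain of length $T_n+1$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We have derived (A) and (B) from one construction,
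Proposition~\ref{prop:chain}. Running it down to the zero matrix gives
$\ell_\K$, and stopping it at a $2\times2$ block gives $\lpoly(\K)$. The
completely positive and copositive sides are the special cases in which one may
take $\I_3=\emptyset$ and $\I_1=\emptyset$, respectively. The argument does not
address the question, raised in \cite{Nishijima2024}, of when the bound
$\lpoly(\K)+1$ on the singularity degree is attained.

\end{document}
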